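\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\res}{Res}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A short proof of the Ornstein--Uhlenbeck decomposition of multivariate
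CARMA processes with a complete set of regular solvents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fasen-Hartmann and Scholz showed that a multivariate continuous-time
ARMA$(p,q)$ process splits into $p$ complex Ornstein--Uhlenbeck processes if its
autoregressive polynomial has a complete set of $p$ regular right solvents and
its transfer function is irreducible. We deduce this theorem directly from
Cauchy's theorem. The proof needs neither a block partial fraction expansion nor
the inverse of a block Vandermonde matrix, and irreducibility turns out to be
superfluous. Under the same assumption on the solvents, and for centered square
integrable noise, we also shorten the derivation of the weak VARMA$(p,p-1)$
equation for observations at distance $h$. Here the Vandermonde matrix which
defines the discrete-time coefficients has to be non-singular. This excludes at
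most finitely many $h$ in each bounded interval, and an example shows that the
representation can fail at such a value.
\end{abstract}

\noindent\emph{Keywords:} contour integral, matrix polynomial, MCARMA process,
Ornstein--Uhlenbeck process, residue, right solvent, VARMA process.

\section{Introduction}

Multivariate continuous-time ARMA (MCARMA) processes, introduced by Marquardt and
Stelzer~\cite{MS}, describe the response of a linear differential system to
L\'evy noise. Let $L$ be an $\R^m$-valued L\'evy process, extended in the usual
way to all $t\in\R$. For integers $p>q\geq0$ let
\[
 A(\lambda)=I_d\lambda^p+A_1\lambda^{p-1}+\dots+A_p,\qquad
 B(\lambda)=B_0\lambda^q+\dots+B_q,
\]
where $A_i\in\R^{d\times d}$ and $B_i\in\R^{d\times m}$. Put $A_i:=0$ for $i>p$
and $B_i:=0$ for $i\notin\{0,\dots,q\}$, and determine
$\beta_1,\beta_2,\ldots\in\R^{d\times m}$ recursively from
\begin{equation}\label{eq:beta}
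 \beta_j+\sum_{i=1}^{j-1}A_i\beta_{j-i}=B_{q-p+j},\qquad j\geq1.
\end{equation}
The formal equation $A(D)Y=B(D)DL$, with $D=\dd/\dd t$, is made precise by the
state space model
\begin{equation}\label{eq:state}
\begin{aligned}
 \dd X_j(t)&=X_{j+1}(t)\,\dd t+\beta_j\,\dd L(t),\qquad j=1,\dots,p,\\
 X_{p+1}(t)&=-A_pX_1(t)-\dots-A_1X_p(t).
\end{aligned}
\end{equation}
An \emph{MCARMA$(p,q)$ process} is the first block $Y=X_1$ of an
$\R^{pd}$-valued solution $X=(X_1^\top,\dots,X_p^\top)^\top$. In matrix notation
the model reads $\dd X=A^*X\,\dd t+B^*\,\dd L$ and $Y=C^*X$, where $A^*$ is the
block companion matrix of $A(\lambda)$,
$B^*=(\beta_1^\top,\dots,\beta_p^\top)^\top$ and $C^*=(I_d,0,\dots,0)$. The
transfer function of the model is $F(\lambda):=A(\lambda)^{-1}B(\lambda)$.

Suppose that $d=1$ and that the zeros of $A(\lambda)$ are simple and lie in the
open left half-plane. Then the stationary solution is a sum of $p$
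Ornstein--Uhlenbeck processes, one for each zero, and the noise enters through
the residues of $F$; see Brockwell, Davis and Yang~\cite[Proposition~2]{BDY}. For
$d>1$, Schlemm and Stelzer~\cite[Proposition~5.1]{SS} gave a decomposition with
$pd$ terms. Fasen-Hartmann and Scholz~\cite[Theorem~3.1]{FS} obtained one with
$p$ terms, for stationary and non-stationary solutions alike, by replacing the
zeros with a complete set of regular right solvents $R_1,\dots,R_p$. They assume
that $F$ is irreducible, and they conjugate $A^*$ to block diagonal form. Their
proof imports two results. One is the non-singularity of the block Vandermonde
matrix of the solvents (Maroulas~\cite{Mar}). The other is a formula of
Leyva-Ramos~\cite{LR} for the matrix residues, which are the coefficients in the
block partial fraction expansion of Tsay and Shieh~\cite{TS}.

Our purpose is to prove this theorem without that theory. The point is that
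$(\lambda I_d-R_k)F(\lambda)$ has no pole at an eigenvalue of $R_k$. In an
integral around these eigenvalues, multiplying $F$ by $\lambda$ therefore has the
same effect as multiplying it by $R_k$. Summation over $k$ gives
\[
 \sum_{k=1}^pR_k^{j-1}\res[F,R_k]=\beta_j,
\]
and with this identity \eqref{eq:state} is verified by substitution. The entire
argument consists of Lemma~\ref{lem:moments} and the few lines following
Theorem~\ref{thm:OU}. It does not use irreducibility, and the non-singularity of
the Vandermonde matrix comes out as a consequence.

The tools are classical. Complete sets of solvents and their Vandermonde matrices
were studied by Markus and Mereutsa~\cite{MM}. The moments
$\oint\lambda^jA(\lambda)^{-1}\dd\lambda$, and relations such as
\eqref{eq:local} below, belong to the theory of spectral divisors; see Gohberg,
Lancaster and Rodman~\cite[Chapter~4]{GLR}, and Barkatou, Boito and Segura
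Ugalde~\cite{BBS} for their use in computing solvents. For the deterministic
equation with $p=2$ we refer to Kurbatov and Kurbatova~\cite[Section~1]{KK} and
the references there. The linear combinations which we substitute into
\eqref{eq:state} are those of~\cite{FS}. What we add is the observation that the
moments alone give the decomposition.

The decomposition is applied in \cite[Theorem~3.8]{FS} to derive a weak
VARMA$(p,p-1)$ equation for the observations $Y(nh)$ when $L$ is centered and
square integrable. An equation of this order had been obtained under other
conditions by Chambers and Thornton~\cite{CT}. In Theorem~\ref{thm:VARMA} we
recover the result of \cite{FS} by solving the Ornstein--Uhlenbeck equations
backwards in time. This replaces an induction adapted in \cite{FS} from Brockwell
and Lindner~\cite{BL}, and we need no factorization into linear factors. One
qualification is necessary. The coefficients in \cite[Theorem~3.8]{FS} are
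defined through the inverse of the Vandermonde matrix of
$\e^{-hR_1},\dots,\e^{-hR_p}$, and the proof there asserts that this inverse
always exists. We make its existence a hypothesis. It holds for all $h$ outside a
discrete set (Proposition~\ref{prop:h}), but it cannot be dropped
(Example~\ref{ex}).

Section~\ref{sec:prel} contains the definitions and the residue identity. In
Section~\ref{sec:res} we prove the decomposition and then turn to the sampled
process.

\section{Preliminaries}\label{sec:prel}

We adopt the terminology of \cite{FS}. For a polynomial
$P(\lambda)=\sum_jP_j\lambda^j$ with coefficients in $\C^{d\times d}$ and a
matrix $Z\in\C^{d\times d}$ put $P_R(Z):=\sum_jP_jZ^j$. We write
$\sigma(P(\cdot))$ for the set of zeros of $\det P(\lambda)$ and $\sigma(Z)$ for
the set of eigenvalues of $Z$. The block Vandermonde matrix
$V(Z_1,\dots,Z_p)\in\C^{pd\times pd}$ has the block $Z_k^{j-1}$ in position
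$(j,k)$.

\begin{definition}
A matrix $R\in\C^{d\times d}$ is a \emph{right solvent} of $P(\lambda)$ if
$P_R(R)=0$. Since $\lambda I_d-R$ is a right factor of each $\lambda^jI_d-R^j$, a
right solvent of $A(\lambda)$ yields a factorization
\[
 A(\lambda)=Q(\lambda)(\lambda I_d-R)
\]
with a matrix polynomial $Q(\lambda)$. The solvent is \emph{regular} if
$\sigma(Q(\cdot))\cap\sigma(R)=\emptyset$. Right solvents $R_1,\dots,R_p$ of
$A(\lambda)$ form a \emph{complete set} if
$\sigma(A(\cdot))=\sigma(R_1)\cup\dots\cup\sigma(R_p)$.
\end{definition}

\begin{definition}
Let $R$ be a regular right solvent of $A(\lambda)$. Choose a positively oriented
simple closed contour $\Gamma$ with $\sigma(R)$ inside and the remaining points
of $\sigma(A(\cdot))$ outside. The \emph{residue} of $F$ at $R$ is
\[
 \res[F,R]:=\frac1{2\pi i}\oint_\Gamma F(\lambda)\,\dd\lambda .
\]
\end{definition}

This integral makes sense whether or not $F$ is irreducible, that is, whether or
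not $A(\lambda)$ and $B(\lambda)$ are left coprime.

\begin{lemma}\label{lem:moments}
If $R_1,\dots,R_p$ is a complete set of regular right solvents of $A(\lambda)$,
then
\[
 \sum_{k=1}^pR_k^{j-1}\res[F,R_k]=\beta_j,\qquad j\geq1.
\]
\end{lemma}

\begin{proof}
Write $A(\lambda)=Q_k(\lambda)(\lambda I_d-R_k)$, and let $\Gamma_k$ be the
contour belonging to $R_k$. By regularity,
$(\lambda I_d-R_k)F(\lambda)=Q_k(\lambda)^{-1}B(\lambda)$ has no pole on or
inside $\Gamma_k$. Cauchy's theorem gives
$\oint_{\Gamma_k}\lambda^{j}F(\lambda)\,\dd\lambda
=R_k\oint_{\Gamma_k}\lambda^{j-1}F(\lambda)\,\dd\lambda$ for $j\geq 1$, and hence
\begin{equation}\label{eq:local}
 \frac1{2\pi i}\oint_{\Gamma_k}\lambda^{j-1}F(\lambda)\,\dd\lambda
 =R_k^{j-1}\res[F,R_k].
\end{equation}

Again by regularity, $\sigma(R_k)$ contains exactly $d$ of the $pd$ zeros of
$\det A(\lambda)=\det Q_k(\lambda)\det(\lambda I_d-R_k)$, counted with
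multiplicity. The $p$ sets $\sigma(R_k)$ cover all these zeros, so they are
disjoint. Thus every pole of $F$ lies inside exactly one $\Gamma_k$, and the
integrals in \eqref{eq:local} add up to the integral over a large circle. Their
sum is therefore the coefficient $f_j$ in the expansion
$F(\lambda)=\sum_{j\geq1}f_j\lambda^{-j}$ at infinity. Comparing the coefficients
of $\lambda^{p-j}$ in $A(\lambda)F(\lambda)=B(\lambda)$ shows that the $f_j$
satisfy \eqref{eq:beta}. Hence $f_j=\beta_j$.
\end{proof}

\section{Results}\label{sec:res}

The following assumption is in force throughout this section.

\begin{assumption}\label{ass:A}
The matrices $R_1,\dots,R_p$ form a complete set of regular right solvents of
$A(\lambda)$.
\end{assumption}

We abbreviate $K_k:=\res[F,R_k]$ and $V:=V(R_1,\dots,R_p)$. The main result is
\cite[Theorem~3.1]{FS} without the hypothesis of irreducibility.

\begin{theorem}\label{thm:OU}
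Let Assumption~\ref{ass:A} hold, and let $Y_1(0),\dots,Y_p(0)$ be random vectors
in $\C^d$ with $V(Y_1(0)^\top,\dots,Y_p(0)^\top)^\top\in\R^{pd}$. Consider the
Ornstein--Uhlenbeck processes
\begin{equation}\label{eq:OU}
 Y_k(t)=\e^{tR_k}Y_k(0)+\int_0^t\e^{(t-u)R_k}K_k\,\dd L(u),
 \qquad t\geq0,\quad k=1,\dots,p.
\end{equation}
Then $Y:=Y_1+\dots+Y_p$ is the first block of a real solution of
\eqref{eq:state}. In other words, $Y$ is an $\R^d$-valued MCARMA$(p,q)$ process
with polynomials $A(\lambda)$ and $B(\lambda)$.
\end{theorem}

\begin{proof}
Put $X_j:=\sum_{k=1}^pR_k^{j-1}Y_k$ for $j=1,\dots,p+1$, so that $X_1=Y$.
Multiply $\dd Y_k=R_kY_k\,\dd t+K_k\,\dd L$ by $R_k^{j-1}$ and sum over $k$. By
Lemma~\ref{lem:moments},
\[
 \dd X_j=X_{j+1}\,\dd t+\beta_j\,\dd L,\qquad j=1,\dots,p.
\]
Moreover, $X_{p+1}+A_1X_p+\dots+A_pX_1=\sum_{k=1}^pA_R(R_k)Y_k=0$. This is
\eqref{eq:state}. The imaginary part of $X=(X_1^\top,\dots,X_p^\top)^\top$ solves
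$x'=A^*x$ and vanishes at $t=0$ by hypothesis, so $X$ is real.
\end{proof}

\begin{remark}\label{rem}\mbox{}
\begin{itemize}
\item[(a)] The matrix $V$ is non-singular. Indeed, Lemma~\ref{lem:moments} gives
$V(K_1^\top,\dots,K_p^\top)^\top=B^*$ for every moving average polynomial, and
$V$ does not depend on that polynomial. Take $m=pd$, $q=p-1$ and $B^*=I_{pd}$,
and use \eqref{eq:beta} to define $B_0,\dots,B_{p-1}$. Then the residues form a
right inverse of $V$. As a solution of \eqref{eq:state} is determined by $X(0)$,
it follows that every real solution arises as in Theorem~\ref{thm:OU}.
\item[(b)] By Lemma~\ref{lem:moments}, the function
\[
 g(t):=\sum_{k=1}^p\e^{tR_k}K_k=\sum_{j=0}^\infty\beta_{j+1}\frac{t^j}{j!},
 \qquad t\in\R,
\]
takes values in $\R^{d\times m}$. It will be used for negative $t$ as well.
\end{itemize}
\end{remark}

The stationary version \cite[Corollary~3.3]{FS} is now immediate.

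\begin{corollary}
In addition to Assumption~\ref{ass:A}, suppose that $\sigma(A(\cdot))$ lies in
the open left half-plane and that $\E\log\max(1,\|L(1)\|)<\infty$. Then the sum
of the processes
\[
 Y_k(t)=\int_{-\infty}^t\e^{(t-u)R_k}K_k\,\dd L(u),
 \qquad t\in\R,\quad k=1,\dots,p,
\]
is a stationary $\R^d$-valued MCARMA$(p,q)$ process.
\end{corollary}

\begin{proof}
An Ornstein--Uhlenbeck integral over a half-line converges if the eigenvalues of
the drift matrix have negative real parts and the L\'evy process has a finite
logarithmic moment (Sato and Yamazato~\cite[Theorem~4.1]{SY}, applied in
$\C^d\cong\R^{2d}$). The $Y_k$ are jointly stationary and satisfy \eqref{eq:OU}.
By Remark~\ref{rem}(b),
$\sum_kR_k^{j-1}Y_k(t)=\int_{-\infty}^tg^{(j-1)}(t-u)\,\dd L(u)$ is real. So
Theorem~\ref{thm:OU} applies from any starting time.
\end{proof}

We come to the sampled process. For $h>0$ write
\[
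 Y_n^{(h)}:=Y(nh),\qquad Z_k:=\e^{-hR_k},\qquad V_h:=V(Z_1,\dots,Z_p).
\]

\begin{assumption}\label{ass:B}
The L\'evy process $L$ is square integrable and centered, and $Y$ is the process
in Theorem~\ref{thm:OU}.
\end{assumption}

A \emph{weak white noise} is a sequence of centered, uncorrelated random vectors
with a common covariance matrix, which may be singular. The next lemma is
standard. We include the proof, which is the vector form of that in Brockwell and
Davis~\cite[Proposition~3.2.1]{BD}.

\begin{lemma}\label{lem:MA}
Let $(U_n)_{n\in\Z}$ be a centered, weakly stationary sequence in $\R^d$ with
$\E U_nU_l^\top=0$ for $n-l\geq p$. Then
$U_n=\varepsilon_n+\sum_{j=1}^{p-1}\Theta_j\varepsilon_{n-j}$ for a weak white
noise $(\varepsilon_n)_{n\in\Z}$ in $\R^d$ and matrices
$\Theta_j\in\R^{d\times d}$.
\end{lemma}

\begin{proof}
Let $H_n\subset L^2$ be the closed span of the components of $U_l$, $l\leq n$.
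Let $\varepsilon_n$ be $U_n$ minus its componentwise projection onto $H_{n-1}$.
The shift $U_n\mapsto U_{n+1}$ extends to a linear isometry $S$ with
$SH_n=H_{n+1}$. Hence $S\varepsilon_n=\varepsilon_{n+1}$, and $(\varepsilon_n)$
is a weak white noise. The space $H_{-1}$ is the orthogonal sum of $H_{-p}$ and
the span of the components of $\varepsilon_{-1},\dots,\varepsilon_{-p+1}$. The
components of $U_0-\varepsilon_0$ lie in $H_{-1}$ and are orthogonal to $H_{-p}$.
So $U_0-\varepsilon_0=\sum_{j=1}^{p-1}\Theta_j\varepsilon_{-j}$ for suitable
$\Theta_j$, and it remains to apply $S^n$.
\end{proof}

\begin{theorem}\label{thm:VARMA}
Let Assumptions~\ref{ass:A} and~\ref{ass:B} hold, and suppose that $V_h$ is
non-singular. Define $\Phi(\lambda):=I_d-\Phi_1\lambda-\dots-\Phi_p\lambda^p$ by
\begin{equation}\label{eq:Phi}
 [\Phi_1,\dots,\Phi_p]\,V_h=[Z_1^{-1},\dots,Z_p^{-1}].
\end{equation}
Then $\Phi(\lambda)$ has real coefficients and the right solvents
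$Z_1,\dots,Z_p$. Moreover, there are a weak white noise $(\varepsilon_n)$ in
$\R^d$ and $\Theta_1,\dots,\Theta_{p-1}\in\R^{d\times d}$ such that
\[
 Y_n^{(h)}-\sum_{j=1}^p\Phi_jY_{n-j}^{(h)}
 =\varepsilon_n+\sum_{j=1}^{p-1}\Theta_j\varepsilon_{n-j},\qquad n\geq p.
\]
\end{theorem}

\begin{proof}
The $k$th block column of \eqref{eq:Phi}, multiplied by $Z_k$ from the right,
says that $\Phi_R(Z_k)=0$. The equations $A_R(R_k)=0$ give
$A^*V=V\diag(R_1,\dots,R_p)$, and so
$[\e^{tR_1},\dots,\e^{tR_p}]=C^*\e^{tA^*}V$ for all $t\in\R$. Thus $V_hV^{-1}$
and $[Z_1^{-1},\dots,Z_p^{-1}]V^{-1}$ are real, and hence so are the $\Phi_j$.

Now express the past of $Y_k$ through its present value. By \eqref{eq:OU},
\[
 Y_k(s)=\e^{(s-t)R_k}Y_k(t)-\int_s^t\e^{(s-u)R_k}K_k\,\dd L(u),
 \qquad 0\leq s\leq t.
\]
Taking $t=nh$ and $s=(n-j)h$, and summing over $k$, we find for $n\geq p$ that
\[
 Y_n^{(h)}-\sum_{j=1}^p\Phi_jY_{n-j}^{(h)}
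 =\sum_{k=1}^p\Phi_R(Z_k)Y_k(nh)
 +\sum_{j=1}^p\Phi_j\int_{(n-j)h}^{nh}g\bigl((n-j)h-u\bigr)\,\dd L(u).
\]
The first sum on the right vanishes. Call the second one $U_n$; it is defined for
all $n\in\Z$. The sequence $(U_n)$ is real, stationary, centered and square
integrable, and $U_n$ depends only on the increments of $L$ on $((n-p)h,nh]$.
Lemma~\ref{lem:MA} completes the proof.
\end{proof}

\begin{remark}
The polynomial $\Phi(\lambda)$ is the one in \cite[Theorem~3.8]{FS}. There it is
written as $\Psi_p^{-1}\Psi(\lambda)$, where
$\Psi(\lambda)=I_d\lambda^p+\Psi_1\lambda^{p-1}+\dots+\Psi_p$ is given by
$[\Psi_p,\dots,\Psi_1]V_h=-[Z_1^p,\dots,Z_p^p]$, that is, by $\Psi_R(Z_k)=0$ for
all $k$. To compare the two, note that $\Psi(\lambda)-\Psi_p\Phi(\lambda)$ has
the form $\sum_{j=1}^pD_j\lambda^j$ and has the invertible right solvents $Z_k$.
Therefore $[D_1,\dots,D_p]V_h=0$, which gives
$\Psi(\lambda)=\Psi_p\Phi(\lambda)$. The leading coefficients yield
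$I_d=-\Psi_p\Phi_p$, so $\Psi_p$ and $\Phi_p$ are non-singular.
\end{remark}

It remains to discuss the hypothesis on $V_h$.

\begin{proposition}\label{prop:h}
Under Assumption~\ref{ass:A}, every bounded interval contains at most finitely
many $h>0$ for which $V_h$ is singular. In particular, $V_h$ is non-singular for
all sufficiently small $h>0$.
\end{proposition}

\begin{proof}
Put $M_k:=(I_d-Z_k)/h$. By the binomial formula, $V(M_1,\dots,M_p)=T_hV_h$ for a
block triangular matrix $T_h$. As $h\downarrow0$ the left-hand side tends to $V$,
which is non-singular by Remark~\ref{rem}(a). So the entire function
$h\mapsto\det V_h$ does not vanish identically.
\end{proof}

At an exceptional $h$ the VARMA$(p,p-1)$ representation itself may fail, even if
$F$ is irreducible and the zeros of $\det A(\lambda)$ are real, negative and
simple.

\begin{example}\label{ex}
Let $L$ be a standard Brownian motion in $\R^2$, let $B(\lambda)=I_2$, and let
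\[
 A(\lambda)=I_2\lambda^2+\begin{pmatrix}-11&24\\-10&21\end{pmatrix}\lambda
 +\begin{pmatrix}-12&48\\-10&38\end{pmatrix}.
\]
The matrices
\[
 R_1=\begin{pmatrix}-1&0\\0&-2\end{pmatrix},\qquad
 R_2=\begin{pmatrix}-8&4\\-5&1\end{pmatrix}
\]
are right solvents with spectra $\{-1,-2\}$ and $\{-3,-4\}$. As $\det A(\lambda)$
has degree four, Assumption~\ref{ass:A} holds. Lemma~\ref{lem:moments} gives
$K_1=-K_2=(R_1-R_2)^{-1}$. Put $x:=\e^h$. Since $\Pi:=-(R_2+3I_2)$ is idempotent,
we have $Z_1=\diag(x,x^2)$ and $Z_2=x^3I_2+(x^4-x^3)\Pi$. Hence
\[
 \det V_h=\det(Z_2-Z_1)=x^3(x-1)^2(x^2-3x+1).
\]
Choose $h=\log((3+\sqrt5)/2)$, so that $N:=\ker(Z_1-Z_2)\neq\{0\}$, and take
$Y_1(0)=Y_2(0)=0$. We claim that $(Y_n^{(h)})$ satisfies no weak VARMA$(2,1)$
equation.

Suppose that it does, with some autoregressive polynomial
$\Phi(\lambda)=I_2-\Phi_1\lambda-\Phi_2\lambda^2$. Put
$G(t):=g(t)-\sum_{j=1}^2\Phi_jg(t-jh)\mathbf 1_{\{t\geq jh\}}$. By the It\^o
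isometry, with $\|\cdot\|_{\mathrm F}$ the Frobenius norm,
\[
 \E\bigl\|Y_n^{(h)}-\Phi_1Y_{n-1}^{(h)}-\Phi_2Y_{n-2}^{(h)}\bigr\|^2
 =\int_0^{nh}\|G(t)\|_{\mathrm F}^2\,\dd t.
\]
The left-hand side is constant for large $n$. So for all large $t$,
\[
 0=G(t)=\Phi_R(Z_1)\e^{tR_1}K_1+\Phi_R(Z_2)\e^{tR_2}K_2.
\]
The first term involves only $\e^{-t},\e^{-2t}$ and the second only
$\e^{-3t},\e^{-4t}$, so both vanish. As $K_k$ is invertible, $\Phi_R(Z_k)=0$,
that is, $Z_k^{-1}=\Phi_1+\Phi_2Z_k$ for $k=1,2$. Thus $Z_1^{-1}$ and $Z_2^{-1}$
agree on $N$. For $w\in N$ the vector $v:=Z_1^{-1}w=Z_2^{-1}w$ satisfies
$Z_1v=Z_2v$, so both inverses map $N$ into itself. They therefore have a common
eigenvalue. This contradicts $\sigma(Z_1)=\{x,x^2\}$ and
$\sigma(Z_2)=\{x^3,x^4\}$, because $x>1$.
\end{example}

\end{document}
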